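# Online Classification without a Metric: Dimension-Free Regret Bounds for Convex Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every VC class becomes learnable online if the comparator is charged whenever it is not constant on a small ball around the example. The regret then depends on the metric entropy of the domain, and the metric must be fixed in advance. We ask what happens if the comparator may choose, in hindsight, a different convex neighborhood for each example, and the learner never sees it. We show that metric entropy no longer controls the regret, but that the Gaussian depth $\delta$ of the example inside its neighborhood does. We prove a regret bound of $\sqrt{T\,\mathsf{vc}(\mathcal H)\log(7/\delta)}$ in every dimension, with a matching lower bound. On the Euclidean ball, this contains both the generic bound and the sharper halfspace bound of Montasser, Shetty and Zhivotovskiy, and interpolates between them. We then remove the hypothesis class: the set of *all* classifiers has a mistake bound of $\mathrm{poly}(1/\delta)$, again in every dimension.

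**Keywords:** online classification, relaxed benchmarks, margin, VC dimension, Gaussian measure, convex geometry

## 1 Introduction

Halfspaces with margin $\gamma$ on the unit ball of $\mathbb R^d$ have two classical mistake bounds.

- The parametric bound $O(d\log(1/\gamma))$ (Gilad-Bachrach, Navot and Tishby, 2004) is logarithmic in the margin.
- The Perceptron bound $1/\gamma^2$ (Novikoff, 1962) depends on nothing but the margin.

Montasser, Shetty and Zhivotovskiy (2025), henceforth MSZ, gave a version of the first bound for arbitrary classes. They compare the learner with

$$\mathsf{OPT}^\gamma_{\rm pert}=\min_{h\in\mathcal H}\sum_{t=1}^T\max_{z\in B(x_t,\gamma)}\mathbb 1[h(z)\ne y_t].$$

Their regret is $O(\sqrt{T\,\mathsf{vc}(\mathcal H)\log N})$, where $N$ is the $\gamma$-covering number of the domain. For halfspaces this gives $\sqrt{Td^2\log(1/\gamma)}$, and they remove the extra factor of $d$ by a separate argument in parameter space.

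There is a geometric reason for the loss. A halfspace is constant on a whole slab around the example, and the ball records only a tiny part of that slab. The slab cannot be built into the metric, because its direction depends on the unknown comparator. For a decision tree, the useful neighborhood also depends on the example. This suggests leaving the choice to the comparator.

> Can a learner compete with a comparator that picks its own convex neighborhood for every example, after seeing the whole sequence? If so, which notion of size of a neighborhood determines the regret?

We answer both questions. The resulting notion of margin extends both classical bounds to arbitrary classifiers.

**Notation and Preliminaries.** Classifiers are maps $\mathbb R^d\to\{\pm1\}$, and $\mathsf{vc}$ is the VC dimension over $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\mu=\mathcal N(0,I_d)$ and $\nu=\mathcal N(0,I_d/2)$. Logarithms without a subscript are natural. A set $K$ is *symmetric* if $K=-K$.

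The regret against a benchmark $\mathsf{OPT}$ is $\sum_t\mathbb P[\hat y_t\ne y_t]-\mathsf{OPT}$. A class of partial functions, with values in $\{\pm1,\star\}$, *shatters* a binary tree of instances if every root-to-leaf labeling is realized by some member. Its Littlestone dimension $\mathsf{lit}$ is the largest depth of a complete shattered tree. The standard results we use are stated in Appendix A.

## 2 Our Contributions

The *depth* of a point $x$ in a set $S$ is the least Gaussian mass that $S$ has on one side of a hyperplane through $x$:

$$\mathrm{dep}(x,S)=\inf_{u\ne0}\ \mu\big(S\cap\{z:\langle u,z-x\rangle\ge0\}\big).$$

Fix $0<\delta\le1/2$. Put $h_\delta(x)=y$ if $h\equiv y$ on some convex set $S$ with $\mathrm{dep}(x,S)\ge\delta$, and put $h_\delta(x)=\star$ if there is no such set. Positive depth forces $x$ into the interior of $S$, so $y=h(x)$. We say that $h$ has *convex margin* $\delta$ at $x$, and call $S$ a *witness*. Let $\mathcal H_\delta=\{h_\delta:h\in\mathcal H\}$ and

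$$\mathsf{OPT}^\delta_{\rm cvx}=\min_{h\in\mathcal H}\sum_{t=1}^T\mathbb 1[h_\delta(x_t)\ne y_t].$$

The Gaussian only measures the size of witnesses. The sequence is arbitrary, and the learner observes nothing but $(x_t,y_t)$. Any other nondegenerate Gaussian fixed in advance can be used after an affine change of coordinates.

### Main Result I: Competing with a VC Class under a Convex Margin

> **Main Result I (Theorems 1 and 3).** In every dimension and for every class $\mathcal H$, Algorithm 1 has regret at most
> $$\sqrt{T\cdot\mathsf{vc}(\mathcal H)\log(7/\delta)}$$
> against $\mathsf{OPT}^\delta_{\rm cvx}$. For small $\delta$, every VC dimension up to $1/\delta$, and large $T$, this is optimal up to a constant factor.

### Main Result II: Competing with All Classifiers at Once

With balls of radius $\gamma$, the class of all classifiers forces a number of mistakes exponential in $d$. With a convex margin, the dimension disappears.

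> **Main Result II (Theorem 4).** There is an absolute constant $C$ such that, in every dimension, the class of all classifiers admits regret $\sqrt{T\delta^{-C}\log(2T)}$ against $\mathsf{OPT}^\delta_{\rm cvx}$. If $\mathsf{OPT}^\delta_{\rm cvx}=0$, a deterministic learner makes at most $\delta^{-C}$ mistakes.

We do not determine the best exponent. It is at least $2$ by Theorem 3, and our unoptimized proof gives a value of order $10^4$. Together, the results show that for small $\delta$ the worst mistake bound over all dimensions and all classes of VC dimension at most $v$ lies between

$$\Omega\big(\min\{v\log(1/\delta),\,\delta^{-1}\}\big)\quad\text{and}\quad O\big(\min\{v\log(1/\delta),\,\delta^{-C}\}\big).$$

### Main Result III: Low Intrinsic Dimension

Main Result I also improves the known guarantee for the original benchmark.

> **Main Result III (Theorem 9).** Let $|x_t|\le1$ and $\gamma\le 1$. Suppose each $h\in\mathcal H$ depends only on the projection of its input onto a $k$-dimensional subspace, which may vary with $h$. Then regret
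> $$\sqrt{3T\cdot\mathsf{vc}(\mathcal H)\,k\log(7/\gamma)}$$
> is achievable against $\mathsf{OPT}^\gamma_{\rm pert}$ with Euclidean balls.

Up to constants, the case $k=d$ is the Euclidean case of Main Result I of MSZ, and the case $k=1$ contains the Euclidean case of their Main Result IV. Theorem 9 is more general, since it lets the subspace change from one example to the next.

### Main Result IV: What Cannot Be Relaxed

> **Main Result IV (Theorem 10).** Suppose each example has its own norm, in which the domain has covering number at most $N$. Then the regret can be $\Omega(\sqrt{TN})$ for a class of VC dimension at most $8$, even if the norms are revealed. Also, the regret can be linear in $T$ at VC dimension $1$ if depth is replaced by measure, or convex sets by star-shaped sets.

For one fixed norm, MSZ give $O(\sqrt{T\log N})$ at constant VC dimension. So letting the norm vary changes the dependence on the covering number exponentially.

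## 3 Discussion and Related Work

**Relaxed Benchmarks.** The closest work is MSZ. We follow their plan of running Multiplicative Weights on predictors that are correct wherever the comparator is robust. Their predictors round the input to a net that meets every ball. No such net is available here, because a convex set of large depth can avoid many prescribed points in high dimension. Their Gaussian benchmark is different from ours: it asks for a majority under a known noise distribution, while a witness is hidden and may have small measure.

**Smoothed Online Learning.** Covers of a VC class in $L_1$ of a base measure are standard when the examples are random and dominated by that measure (Haghtalab, Roughgarden and Shetty, 2024; Blanchard, Shetty and Rakhlin, 2026). Our examples are not random, and a cover element may be wrong on all of them. We therefore decode each cover element before using it.

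**Gaussian Correlation.** Lemma 2 uses the rotation $(X,Y)\mapsto(X+Y,X-Y)$ together with log-concavity. This idea is due to Schechtman, Schlumprecht and Zinn (1998) for symmetric sets, and to Milman and Pajor (2000) for sets with a common barycenter. The sharp correlation inequalities in those two cases are due to Royen (2014) and Nakamura and Tsuji (2025). A tilted Milman–Pajor inequality appears in arXiv:2612.45918. Our variant assumes only a common deep point. Lemma 6 combines the convex separation of Artstein, Milman, Szarek and Tomczak-Jaegermann (2004) with the Gaussian packing argument used, for example, by Kuelbs and Li (1993).

**Dimension-Free Margin Bounds.** Such bounds are known for intersections of a bounded number of halfspaces (Arriaga and Vempala, 2006; Klivans and Servedio, 2008). Main Result II assumes no global description of the classifier. Its witnesses resemble certificates in query complexity, and the explanations of Dasgupta, Dey, Roberts and Sabato (2018), whose learner receives feedback about features. Our learner receives only labels.

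**Kernels and Computation.** Main Result II cannot be obtained from the margin bound of a kernel Perceptron. On $\{\pm n^{-1/2}\}^n$, every parity extends to a classifier that is constant on a slab of half-width $1/n$ around each point. Its convex margin is therefore $\Omega(1/n)$, by Lemma 13. Yet any Hilbert space embedding that realizes all parities has margin at most $2^{-n/2}$ (Forster, 2002). Our results are information-theoretic, and we make no claim of efficiency.

## 4 Competing with a VC Class under a Convex Margin

**Theorem 1.** *Let $\mathcal H$ be a class of measurable classifiers on $\mathbb R^d$ with $v=\mathsf{vc}(\mathcal H)\ge1$. On every sequence, Algorithm 1 satisfies*

$$\sum_{t=1}^T\mathbb P[\hat y_t\ne y_t]-\mathsf{OPT}^\delta_{\rm cvx}\le\sqrt{Tv\log(7/\delta)}.$$

*Moreover, $\mathsf{lit}(\mathcal H_\delta)\le2v\log_2(7/\delta)$.*

**Algorithm 1.**

1. Choose a maximal $\mathcal G\subseteq\mathcal H$ with $\nu(g\ne g')\ge\delta^2$ for all distinct $g,g'\in\mathcal G$.
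2. For $g\in\mathcal G$, set $c_g(x)=+1$ if some convex $S$ satisfies $\mathrm{dep}(x,S)\ge\delta$ and $\nu(S\cap\{g=-1\})<\delta^2$. Otherwise set $c_g(x)=-1$.
3. Run Multiplicative Weights on the experts $\{c_g:g\in\mathcal G\}$.

**High-Level Strategy.** Any two witnesses at the same point overlap in a set of substantial measure, whatever their shapes. Hence an approximation of $h$ in measure determines $h_\delta$ at every point where it is defined.

**Lemma 2.** *If $S,S'$ are convex and $x$ has depth at least $\delta$ in both, then $\nu(S\cap S')\ge2\delta^2$.*

*Proof.* Boundaries of convex sets are null, so we may take both sets open. Let $X,Y\sim\mu$ be independent. Then $U=(X+Y)/2$ and $V=(X-Y)/2$ are independent with law $\nu$. Define

$$F(b)=\mathbb P[U+b\in S,\ U-b\in S'],\qquad\text{so that}\quad F(0)=\nu(S\cap S').$$

The set $\{(u,b):u+b\in S,\ u-b\in S'\}$ is convex, so $F$ is log-concave by Prékopa's theorem. Thus $\{F>F(0)\}$ is a convex set that omits the origin. By separation, there is $w\ne0$ such that $F(b)\le F(0)$ whenever $\langle w,b\rangle>0$. Consequently,

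$$\begin{aligned}
\tfrac12F(0)&\ge\mathbb E\big[F(V)\,\mathbb 1[\langle w,V\rangle>0]\big]\\
&=\mathbb P\big[X\in S,\ Y\in S',\ \langle w,X\rangle>\langle w,Y\rangle\big]\\
&\ge\mathbb P\big[X\in S,\ \langle w,X-x\rangle>0\big]\cdot\mathbb P\big[Y\in S',\ \langle w,Y-x\rangle<0\big]\ \ge\ \delta^2.\qquad\blacksquare
\end{aligned}$$

*Proof of Theorem 1.* Haussler's packing bound gives

$$|\mathcal G|\le e(v+1)(2e/\delta^2)^v\le(2e^3/\delta^2)^v\le(7/\delta)^{2v}.$$

Fix $h\in\mathcal H$. By maximality, some $g\in\mathcal G$ has $\nu(h\ne g)<\delta^2$. We claim that $c_g(x)=h_\delta(x)$ whenever $h_\delta(x)\ne\star$.

Suppose $h_\delta(x)=+1$, with witness $S$. Then $S\cap\{g=-1\}\subseteq\{h\ne g\}$, so $c_g(x)=+1$.

Suppose $h_\delta(x)=-1$, with witness $S'$. For every convex $S$ with $\mathrm{dep}(x,S)\ge\delta$, Lemma 2 gives

$$\nu(S\cap\{g=-1\})\ge\nu(S\cap S')-\nu(h\ne g)>\delta^2.$$

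So $c_g(x)=-1$, which proves the claim.

The best expert therefore makes at most $\mathsf{OPT}^\delta_{\rm cvx}$ mistakes, and Lemma 11(a) gives the regret bound. Each path of a shattered tree is labeled correctly by some expert, and no expert does this for two paths. Hence the depth is at most $\log_2|\mathcal G|$. ∎

**Theorem 3.** *Let $\delta\le10^{-3}$, let $1\le v\le(1000\delta)^{-2}$ be an integer, and put*

$$r=\Big\lfloor\log_2\frac1{500\,\delta\sqrt v}\Big\rfloor\ge1.$$

*There is a class $\mathcal H$ of halfspaces in $\mathbb R^{v+1}$ with $\mathsf{vc}(\mathcal H)\le v$ and $\mathsf{lit}(\mathcal H_\delta)\ge vr$. For $T\ge vr$, every learner has regret $\Omega(\sqrt{Tvr})$ against $\mathsf{OPT}^\delta_{\rm cvx}$ on some sequence.*

For $\delta\le10^{-6}$ and $v\le1/\delta$, we have $r=\Omega(\log(1/\delta))$. The largest permitted $v$ gives $\mathsf{lit}(\mathcal H_\delta)=\Omega(\delta^{-2})$.

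*Proof.* Let $\Theta=\{500\delta j:0\le j<2^r\}\subseteq[0,v^{-1/2}]$. For $\theta\in\Theta^v$, put

$$h_\theta(z)=\operatorname{sign}\Big(z_0-\sum_{i=1}^v\theta_iz_i\Big).$$

The functions inside the sign lie in a translate of a $v$-dimensional vector space, so the VC dimension is at most $v$ (Wenocur and Dudley, 1981).

Let $x=se_0+e_i$, where $s$ is a midpoint of two consecutive elements of $\Theta$. Then $|x|\le\sqrt2$ and $h_\theta(x)=\operatorname{sign}(s-\theta_i)$. Since $|\theta|\le1$, the distance from $x$ to the decision boundary is at least $250\delta/\sqrt2>172\delta$. By Lemma 13, $h_\theta$ has convex margin $\delta$ at $x$.

Binary search for $\theta_1$, then for $\theta_2$, and so on, gives a shattered tree of depth $vr$. Lemma 11(b) gives the regret bound. ∎

## 5 Competing with All Classifiers at Once

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $d$ and every $0<\delta\le1/2$, the class $\mathcal H=\{\pm1\}^{\mathbb R^d}$ satisfies $\mathsf{lit}(\mathcal H_\delta)\le\delta^{-C}$. For every $T$, some learner has regret at most $\sqrt{T\delta^{-C}\log(2T)}$ against $\mathsf{OPT}^\delta_{\rm cvx}$.*

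**High-Level Strategy.** We replace each witness by a bump function supported on a polytope with few facets. Bumps with the same center have a large inner product, while bumps with opposite labels are almost orthogonal. A greedy selection then finds a few positive bumps that determine every label. The resulting rule depends only on inner products with a short list of vectors, and these can be tracked online by Perceptron steps.

Put $D=64\log(1/\delta)>44$. Call $(x,y)$ *certified* for a classifier $g$ if $|x|^2\le D$ and $g\equiv y$ on $x+4Q$ for some open symmetric convex set $Q$ with $\mu(Q)\ge e^{-D}$.

**Lemma 5.** *Let $\kappa=4\sqrt2$ and $g(z)=h(z/\kappa)$. If $h_\delta(x)=y$, then $(\kappa x,y)$ is certified for $g$.*

*Proof.* Let $S$ be a witness. If $x\ne0$, taking $u=x$ in the definition of depth gives $\delta\le e^{-|x|^2/2}$. Hence $e^{-|x|^2}\ge\delta^2$ and $|\kappa x|^2\le D$.

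By Lemma 12(a), the origin has depth at least $\delta^2e^{-|x|^2}\ge\delta^4$ in $S-x$. By symmetry of $\mu$, the same holds in $x-S$. Let $K$ be the interior of $(S-x)\cap(x-S)$. Lemma 2 gives $\nu(K)\ge\delta^8$.

Take $Q=\sqrt2K$. Then $\mu(Q)=\nu(K)\ge e^{-D}$, and $g\equiv y$ on $\kappa(x+K)=\kappa x+4Q$. ∎

After rescaling the inputs by $\kappa$, it suffices to compete with the number of rounds that are not certified for $g$. Set

$$B=e^D,\qquad N=\lceil e^{14D}\rceil,\qquad\alpha=e^{-3D}.$$

A *shape* is a tuple $W=(w_1,\dots,w_N)$ of vectors of norm at most $B$. Write $p_W(z)=\max_j|\langle w_j,z\rangle|$, and call $W$ *admissible* if $\mu(p_W\le1)\ge e^{-D}$.

**Lemma 6.** *Let $Q$ be open, symmetric and convex, with $\mu(Q)\ge e^{-D}$. There is an admissible shape $W$ such that*

$$\{z:\ |z|\le5\sqrt D,\ p_W(z)\le2\}\subseteq4Q.\tag{1}$$

*Proof.* Start with an empty list $W$, for which $p_W=0$. While (1) fails, pick $z_j$ in its left side with $z_j\notin4Q$. By separation, there is $w_j$ with $\langle w_j,z_j\rangle=4$ and $|\langle w_j,\cdot\rangle|<1$ on $Q$. Append $w_j$ to the list.

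For $i<j$ we have $\langle w_i,z_i-z_j\rangle\ge4-2=2$, so $z_i-z_j\notin2Q$. The sets $z_j+Q$ are therefore pairwise disjoint. By Lemma 12(b), each has measure at least $e^{-D-25D/2}$. So the process stops within $N$ steps, and we pad the list with zero vectors.

Since $e^{-D}\le\mu(Q)\le\mu(|\langle w_j,\cdot\rangle|<1)\le1/|w_j|$, each appended vector has norm at most $B$. Finally, $p_W\le1$ on $Q$, so $W$ is admissible. ∎

Let $\psi(s)=\min\{1,(2-s)_+\}$, and define the *bump*

$$f_{x,W}(z)=\psi\big(p_W(z-x)\big).$$

For each $g$ and each pair $(x,y)$ certified for $g$, fix a set $Q$ as in the definition and a shape $W$ from Lemma 6. We call $f_{x,W}$ the bump of that pair. Expectations below are over $z\sim\mu$.

**Lemma 7.**

*(a) If $|x|^2\le D$ and $W,W'$ are admissible, then $\mathbb E f_{x,W}f_{x,W'}\ge\alpha$.*

*(b) If $f,f'$ are the bumps of two pairs certified for the same $g$ with opposite labels, then $\mathbb Eff'\le e^{-8D}$.*

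*Proof.* (a) The product equals $1$ on $x+(\{p_W\le1\}\cap\{p_{W'}\le1\})$. By Royen's inequality and Lemma 12(b), this set has measure at least $e^{-2D-D/2}\ge\alpha$.

(b) Let $f=f_{x,W}$ be the bump of $(x,y)$. If $|z|\le4\sqrt D$ and $f(z)>0$, then $z-x$ lies in the left side of (1), so $g(z)=y$. The same argument applies to $f'$ with the opposite label. Hence the convex set $\{f>0\}\cap\{f'>0\}$ misses the ball of radius $4\sqrt D$ about the origin. Now apply Lemma 12(c). ∎

The next lemma is the main step. Set

$$m=\lfloor4/\alpha\rfloor,\qquad M=m(N+1),\qquad\tau=\Big(\frac{\alpha}{16M(M+1)B}\Big)^2.$$

Call $g$ *nontrivial* if some pair $(x,+1)$ is certified for it.

**Lemma 8.** *To each nontrivial $g$ one can assign a tuple $a(g)$ of $M$ vectors of norm at most $B$ so that the following holds. Suppose $(x,y)$ is certified for $g$ and $(x',y')$ is certified for $g'$. If the Gram matrices of $(x,a(g))$ and $(x',a(g'))$ differ by at most $\tau$ in every entry, then $y=y'$.*

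*Proof.* Read a tuple $a$ of $M$ vectors of norm at most $B$ as $m$ pairs $(\xi_i,W_i)$, each a center and a shape. Define

$$U_a=\max_{i\le m}f_{\xi_i,W_i},\qquad\Psi(x,a)=\inf_{W\text{ admissible}}\mathbb E\,(f_{x,W}-U_a)_+ .$$

*Choosing $a(g)$.* Start with $U=0$. While the bump $f$ of some positive certified pair satisfies $\mathbb E(f-U)_+>\alpha/4$, replace $U$ by $\max\{U,f\}$. Each step raises $\mathbb EU\le1$ by more than $\alpha/4$, so there are at most $m$ steps. There is at least one, because $\mathbb Ef\ge\mathbb Ef^2\ge\alpha$. Let $a(g)$ list the centers and shapes of the selected bumps, with repetitions so that there are exactly $m$.

*The score $\Psi$ separates the labels.* If $(x,+1)$ is certified for $g$, the stopping rule gives

$$\Psi(x,a(g))\le\alpha/4.\tag{2}$$

Now let $(x,-1)$ be certified for $g$, with bump $f'$. Write $U=U_{a(g)}$, and let $f=f_{x,W}$ for any admissible $W$. Since $ff'\le(f-U)_++Uf'$, Lemma 7 gives

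$$\alpha\le\mathbb Eff'\le\mathbb E(f-U)_++me^{-8D}.$$

We have $me^{-8D}\le4e^{-5D}\le\alpha/4$, and so

$$\Psi(x,a(g))\ge3\alpha/4.\tag{3}$$

*The score is stable.* Orthogonal maps preserve $\mu$ and admissibility, so $\Psi(Ox,Oa)=\Psi(x,a)$ for every orthogonal $O$.

Next, suppose corresponding vectors of $(x,a)$ and $(x',a')$ are within distance $\varepsilon$. Since $\psi$ is $1$-Lipschitz, $|f_{x,W}-f_{x',W}|\le B\varepsilon$ for every shape $W$. Also,

$$|U_a(z)-U_{a'}(z)|\le\sum_{i\le m,\ j\le N}\big|\langle w_{ij},z-\xi_i\rangle-\langle w'_{ij},z-\xi_i'\rangle\big|.$$

Each summand has expectation at most $\varepsilon+2B\varepsilon\le3B\varepsilon$. Therefore

$$|\Psi(x,a)-\Psi(x',a')|\le4MB\varepsilon.$$

Under the hypothesis of the lemma, Lemma 14 gives an orthogonal map that brings $(x,a(g))$ within $\varepsilon=(M+1)\sqrt\tau$ of $(x',a(g'))$. The two scores then differ by at most $4MB\varepsilon=\alpha/4$. By (2) and (3), the labels agree. ∎

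*Proof of Theorem 4.* We build a finite set of experts such that, for every $g$ and every sequence, one expert is correct on all rounds certified for $g$. Indexing experts by their update times is an idea of Ben-David, Pál and Shalev-Shwartz (2009).

Rounds with $|x_t|^2>D$ are never certified. On them, all experts predict $-1$ and do nothing else. On the remaining rounds, $|x_t|\le B$. One expert always predicts $-1$, which handles every $g$ without a positive certified pair.

*Tracking one vector.* Fix $u$ with $|u|\le B$, and start with $b=0$. In round $t$, as long as $|\langle u-b,x_t\rangle|>\tau/2$, perform the update

$$b\leftarrow b+s\,\frac{\tau}{2B^2}\,x_t,\qquad s=\operatorname{sign}\langle u-b,x_t\rangle.\tag{4}$$

Each update lowers $|u-b|^2$ by at least $\frac{\tau^2}{2B^2}-\frac{\tau^2}{4B^2}=\frac{\tau^2}{4B^2}$. So there are at most $J=\lfloor4B^4/\tau^2\rfloor$ updates in total. Given the list of their rounds and signs, $b$ can be computed online without knowing $u$. There are at most $(2T+1)^J$ such lists.

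*The experts.* An expert consists of $M$ lists of this kind and an $M\times M$ matrix $\widehat G$ with entries in $\tau\mathbb Z\cap[-2B^2,2B^2]$. It maintains vectors $b_1,\dots,b_M$. In round $t$ it first performs the listed updates (4). It then predicts $+1$ exactly when there is a classifier $g'$ such that

1. $(x_t,+1)$ is certified for $g'$;
2. the Gram matrix of $a(g')$ is entrywise within $\tau/2$ of $\widehat G$;
3. $|\langle a_j(g')-b_j,x_t\rangle|\le\tau/2$ for all $j$.

Fix a nontrivial $g$. Consider the expert whose lists track the vectors $a_j(g)$ and whose matrix is the rounded Gram matrix of $a(g)$.

If $(x_t,+1)$ is certified for $g$, then $g'=g$ satisfies all three conditions, and the expert is correct. If $(x_t,-1)$ is certified for $g$, then any $g'$ satisfying them would make the Gram matrices of $(x_t,a(g))$ and $(x_t,a(g'))$ agree within $\tau$. This contradicts Lemma 8, so the expert is again correct.

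*Counting.* The number of experts is at most

$$1+(5B^2/\tau)^{M^2}(2T+1)^{MJ}.$$

Each of $B$, $M$, $1/\tau$ and $J$ is $e^{O(D)}$, with absolute constants. So the logarithm of this number is at most $L\log(2T)$ for some $L=\delta^{-O(1)}$. Lemma 11(a) gives the regret bound.

Finally, suppose $\mathcal H_\delta$ shatters a tree of depth $n$, and take $T=n$. Every path is predicted correctly by some expert, and a deterministic online rule is correct on at most one path. Thus $n\log2\le L\log(2n)$, which gives $n=O(L\log(2L))=\delta^{-O(1)}$. ∎

The mistake bound in Main Result II now follows from Lemma 11(b).

## 6 Refined Results for Low Intrinsic Dimension

Let $1\le k\le d$ and $0<\gamma\le1$. A *$(k,\gamma)$-cylinder* is a set $K=\{z:P_Ez\in K_0\}$, where $P_E$ is the orthogonal projection onto a $k$-dimensional subspace $E$. The base $K_0$ is any symmetric convex subset of the unit ball of $E$ that has at least a $\gamma^k$ fraction of its volume.

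For example, suppose $x$ lies in a polytope with at most $k$ facets, at distance more than $\gamma$ from each. Then the polytope contains a $(k,\gamma)$-cylinder centered at $x$. This covers the leaves of a depth-$k$ decision tree with linear splits.

**Theorem 9.** *Let $\mathcal H$ and $v$ be as in Theorem 1, and suppose $|x_t|\le1$ for all $t$. There is a learner with regret at most $\sqrt{3Tvk\log(7/\gamma)}$ against*

$$\min_{h\in\mathcal H}\ \#\{t:\text{ no }(k,\gamma)\text{-cylinder }K\text{ has }h\equiv y_t\text{ on }x_t+K\}.$$

*If every $h\in\mathcal H$ satisfies $h=h\circ P_E$ for some $k$-dimensional $E=E_h$, the same bound holds against $\mathsf{OPT}^\gamma_{\rm pert}$ with Euclidean balls in $\mathbb R^d$.*

*Proof.* Rescale space by $\sqrt k$. The ball of radius $\sqrt k$ in $E$ contains a cube of volume $2^k$. On this ball, the standard Gaussian density of $E$ is at least $(2\pi e)^{-k/2}$. Hence

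$$\mu(\sqrt kK)\ge(2\gamma)^k(2\pi e)^{-k/2}.$$

By symmetry, the origin has depth $\mu(\sqrt kK)/2$ in $\sqrt kK$. For $|x|\le1$, Lemma 12(a) now gives

$$\mathrm{dep}\big(\sqrt kx,\sqrt k(x+K)\big)\ge\frac{e^{-k}}4\Big(\frac{2\gamma^2}{\pi e}\Big)^k\ge\Big(\frac{\gamma^2}{2\pi e^2}\Big)^k\ge(\gamma/7)^{2k}.$$

Apply Theorem 1 with $\delta=(\gamma/7)^{2k}$, for which $\log(7/\delta)\le3k\log(7/\gamma)$.

For the last claim, suppose $h=h\circ P_E$ is constant on $B(x,\gamma)$. If $|P_E(z-x)|\le\gamma$, then $h(z)=h(x+P_E(z-x))=h(x)$. So $h$ is constant on a $(k,\gamma)$-cylinder centered at $x$. ∎

*Remark.* In their generic bound, MSZ define classifiers and perturbations only inside the domain. For $k=d$, their setting reduces to ours by composing each classifier with the nearest-point projection onto the unit ball. This preserves the VC dimension. It also preserves the benchmark, because the projection is $1$-Lipschitz.

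## 7 What Cannot Be Relaxed

**Theorem 10.**

*(a) For every $n$ there are a dimension $d$, a class $\mathcal H$ with $\mathsf{vc}(\mathcal H)\le8$, and points $x_u$ in the Euclidean unit ball, each with a norm $\|\cdot\|_u$, such that the following holds. In each norm, the Euclidean unit ball has a cover of radius $1$ and size at most $80n$. If the comparator is charged at $(x_u,y)$ unless it equals $y$ on $B_u=\{z:\|z-x_u\|_u\le1\}$, then every learner has regret $\Omega(\sqrt{Tn})$ on some sequence, for all $T\ge n$.*

*(b) Suppose a witness need only be a convex neighborhood of $x$ with $\mu(S)\ge1/4$. Then some class of VC dimension $1$ forces regret $\Omega(T)$.*

*(c) The same holds if a witness must have depth at least $1/21$, but need only be star-shaped and symmetric about $x$.*

*Proof.* (a) Let $u$ range over the sign strings of length $\ell(u)<n$. Take orthonormal vectors $e_0$ and $(e_u)_u$, and put

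$$x_u=\frac{\ell(u)}{2n}e_0+\frac12e_u,\qquad\|z\|_u=\max\big\{5n|z_0|,\ 4|z_u|,\ |z|/2\big\}.$$

Divide the square $[-1,1]^2$ of values of $(z_0,z_u)$ into $10n\times8$ equal rectangles. Choosing a point of the unit ball above each rectangle that has one gives the required cover.

The balls $B_u$ have two properties. First, balls whose strings have different lengths are disjoint, because of the coordinate $z_0$. Second, each point lies in at most $144$ balls, because $z\in B_u$ implies $|z|\le3$ and $z_u\ge1/4$.

For $\omega\in\{\pm1\}^n$, let $h_\omega$ equal $+1$ exactly on the union of those $B_u$ for which $(u,+1)$ is a prefix of $\omega$. By the first property, $h_\omega\equiv\omega_{j+1}$ on $B_{(\omega_1,\dots,\omega_j)}$. So the points $x_u$ form a shattered tree of depth $n$, and Lemma 11(b) gives the lower bound.

It remains to bound the VC dimension. Suppose $q$ points are shattered. Each lies in some $B_u$, and so has a well-defined level $\ell(u)$. Let $z$ be one of highest level $j$. The labels of all $q$ points are determined by $(\omega_1,\dots,\omega_{j+1})$. By the second property, at most $144$ of these prefixes give $h_\omega(z)=+1$. Hence $2^{q-1}\le144$, so $q\le8$.

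(b) Take the thresholds $\operatorname{sign}(z-\theta)$ on $\mathbb R$ with $|\theta|\le1/2$. Both open half-lines determined by $\theta$ have measure above $1/4$, so every $x\ne\theta$ has a witness. Bisection gives shattered trees of every depth.

(c) On $\mathbb R^3$, let $h_\theta(z)=\operatorname{sign}(z_2z_3)$ if $z_2z_3\ne0$, and $h_\theta(z)=\operatorname{sign}(z_1-\theta)$ otherwise. This class is a chain, so its VC dimension is $1$.

Let $x=(s,0,0)$ with $|s|\le1/2$, and let $y=h_\theta(x)$. The set $S=\{x\}\cup\{z:yz_2z_3>0\}$ is star-shaped and symmetric about $x$, and $h_\theta\equiv y$ on it. The origin has depth $1/4$ in $S-x$, so Lemma 12(a) gives $\mathrm{dep}(x,S)\ge e^{-1/4}/16>1/21$. Bisection along the first axis gives shattered trees of every depth. ∎

## Appendix A: Auxiliary Lemmas

**Lemma 11 (known results).**

(a) Given $n$ experts and a horizon $T$, Multiplicative Weights makes, in expectation, at most $\sqrt{(T/2)\log n}$ more mistakes than the best expert (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

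(b) A partial class of Littlestone dimension $n$ has a deterministic learner that makes at most $n$ mistakes on realizable sequences (Littlestone, 1988; Alon et al., 2021). If the class shatters a tree of depth $n\le T$, every learner has regret $\Omega(\sqrt{Tn})$ on some sequence (Ben-David et al., 2009, Lemma 14). That proof repeats each node with random labels and follows the majority, so it applies unchanged to partial classes.

(c) Suppose $\mathsf{vc}(\mathcal G)\le v$, and distinct members of $\mathcal G$ disagree with probability at least $\varepsilon$ under a fixed distribution. Then $|\mathcal G|\le e(v+1)(2e/\varepsilon)^v$ (Haussler, 1995).

(d) Marginals of log-concave functions are log-concave (Prékopa, 1973).

(e) For symmetric convex sets, $\mu(K\cap K')\ge\mu(K)\mu(K')$ (Royen, 2014).

(f) For positive semidefinite matrices, $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$, where $\|\cdot\|_*$ is the trace norm (Powers and Størmer, 1970).

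**Lemma 12.** *Let $A\subseteq\mathbb R^d$ be measurable and $a\in\mathbb R^d$.*

*(a) $\mu(A+a)\ge\mu(A)^2e^{-|a|^2}$. Hence $\mathrm{dep}(x+a,S+a)\ge\mathrm{dep}(x,S)^2e^{-|a|^2}$.*

*(b) If $A$ is symmetric, then $\mu(A+a)\ge\mu(A)e^{-|a|^2/2}$.*

*(c) If $A$ is convex and misses the ball of radius $r$ about the origin, then $\mu(A)\le e^{-r^2/2}$.*

*Proof.* (a) By Cauchy–Schwarz,

$$\mu(A)=\int_{A+a}e^{\langle a,z\rangle-|a|^2/2}\,d\mu(z)\le\mu(A+a)^{1/2}e^{|a|^2/2}.$$

(b) By symmetry, $\mu(A+a)=e^{-|a|^2/2}\int_A\cosh\langle a,z\rangle\,d\mu(z)$, and $\cosh\ge1$.

(c) By separation, $A$ lies in a halfspace at distance at least $r$ from the origin. ∎

**Lemma 13.** *Let $d\ge2$, $|x|\le\sqrt2$, $|w|=1$ and $0<\gamma\le1$. Then $x$ has depth at least $\gamma/172$ in the slab $\{z:|\langle w,z-x\rangle|<\gamma\}$.*

*Proof.* Given $u\ne0$, project onto a plane containing $u$ and $w$. Membership in the slab and in the halfspace $\{\langle u,z-x\rangle\ge0\}$ depends only on this projection. The projected slab contains a $2\gamma\times2$ rectangle centered at the projection of $x$, and half of the rectangle lies in the projected halfspace.

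The rectangle is within distance $2\sqrt2$ of the origin, where the planar Gaussian density is at least $e^{-4}/(2\pi)$. So the mass is at least $\gamma e^{-4}/\pi\ge\gamma/172$. ∎

**Lemma 14.** *Let $A,A'$ be $d\times n$ matrices whose Gram matrices $G=A^\top A$ and $G'=A'^\top A'$ differ by at most $\tau$ in each entry. Then $\|OA-A'\|_F\le n\sqrt\tau$ for some orthogonal $d\times d$ matrix $O$.*

*Proof.* By the singular value decomposition,

$$\min_O\|OA-A'\|_F^2=\operatorname{tr}G+\operatorname{tr}G'-2\|AA'^\top\|_*.$$

The polar decompositions of $A$ and $A'$ give $\|AA'^\top\|_*=\|G^{1/2}G'^{1/2}\|_*\ge\operatorname{tr}(G^{1/2}G'^{1/2})$. By Lemma 11(f), the minimum is therefore at most

$$\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*\le\sum_{i,j}|G_{ij}-G'_{ij}|\le n^2\tau.\qquad\blacksquare$$
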